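# On the bias of DFS in expanders of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph traversals sample a network without revisiting nodes, and their samples are biased. This bias is known for random graphs with given degrees, but a real crawl runs on one fixed graph.

In this paper, we calculate the bias of randomized Depth First Search (DFS) on fixed graphs. We assume that the minimum degree $d$ tends to infinity, however slowly. We also assume that the nodes of degree $O(d)$ form an expander and make up a constant fraction of almost every neighborhood. As long as a constant fraction of the edges has no sampled endpoint, node $v$ is sampled with probability $1-u_v$, up to a vanishing average error, where $u_v'=-u_v\sum_{w\sim v}u_w$. This quantifies the effect of assortativity. It also shows that, in this class, clustering and communities alone do not change the bias. Under the same assumptions, we correct samples of constant coverage using only what the crawler has seen. The corrected sample recovers node averages, the size of the graph, and its partitions into any fixed number of communities. The results do not extend to Breadth First Search (BFS).

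## I. Introduction

Large networks are often measured by following links from a seed. A random walk may revisit nodes, and its bias is known on every connected graph. A traversal never revisits a node, so each of its steps depends on all the earlier ones.

Kurant, Markopoulou and Thiran [1] calculated the bias of traversals in $RG(p_k)$, the random graph with degree distribution $p_k$. There, BFS, DFS and their relatives all include a node of degree $k$ with probability $1-z^k$, where $z$ is determined by the coverage $f$. Their argument generates the graph while exploring it, and their correction takes $f$ as an input. They asked how assortativity, clustering and community structure change the bias. Later they found corrections for arbitrary topologies, but with large variance, and named non-local properties as the next goal [2].

We answer these questions for DFS on expanders of large degree, with no random graph model. The bias is given by one differential equation per node:

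$$u_v'(t)=-u_v(t)\sum_{w\sim v}u_w(t),\qquad u_v(0)=1. \tag{1}$$

At coverage $f(t)=1-\frac1n\sum_vu_v(t)$, node $v$ is in the sample with probability about $1-u_v(t)$ (Theorem 1). We derive three further results.

First, the formula of [1] remains valid when all nodes see nearly the same distribution of neighbor degrees, whatever the clustering and the communities. Second, for comparable degrees, assortativity $r$ multiplies the initial slope of the bias curve by $1+r$. Third, at constant coverage the bias can be corrected without knowing $f$ (Theorem 2). The correction also recovers non-local quantities, such as the best modularity of a partition into a fixed number of classes.

The main difficulty is that $d$ may be far smaller than $\log n$. A walk then needs many more than $d$ steps to mix, which is enough time to exhaust neighborhoods and build its own traps. Lemmas 5 and 6 show that these traps have a negligible effect.

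*Scope.* All results need assumptions (A1)–(A3) of Section IV, and hold while a constant fraction of the edges has no sampled endpoint. On regular expanders this allows every fixed $f<1$. The errors vanish as $d\to\infty$, regardless of how fast $n$ grows. We give no rate.

Section II reviews earlier work. Sections III and IV define the traversal and the graphs. Section V derives the bias, Section VI corrects it, and Section VII concludes.

## II. Related Work

*Traversals of random graphs.* Independently of [1], Gile [3] modeled respondent-driven sampling as a self-avoiding walk on $RG(p_k)$ and obtained degree-weighted sampling without replacement. Other corrections rely on a fitted network model [4], [5]. Enriquez et al. [8] found the limiting shape of the DFS tree in $RG(p_k)$. These analyses average over the graph.

*Fixed graphs.* Rohe [6] and Roch and Rohe [7] analyze link-tracing estimators on fixed graphs, in a model with replacement. Pak [9] uses rapid mixing to find long paths. We know of no earlier formula for the inclusion probabilities of DFS at constant coverage on general expanders.

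*Techniques.* Our node clocks are Sellke's construction [10]. They play the role of Kim's cut-off line [11] in [1]. Lemma 4 is a standard expander pruning argument, and the bounded potential in Lemma 5 is similar in spirit to the flow labels used for pruning in [13]. The proof of Theorem 2(b) is a dense model argument, as in [14]. For uniform node samples, related cut estimates appear in [15]. Eq. (1) is also the mean-field equation of randomized greedy matching [16].

## III. Graph exploration techniques

Let $G=(V,E)$ be a simple connected graph with $n$ nodes. A traversal lists them as $X_0,X_1,\dots$, starting at an arbitrary seed. The sample of size $m$ is $S_m=\{X_0,\dots,X_{m-1}\}$.

Let $U_i=V\setminus S_i$, so that $X_i\in U_i$. Let $G_i$ be the graph induced on $U_i$. Write $\rho_i(v)$ for the degree of $v$ in $G_i$, with $\rho_i(v)=0$ for $v\notin U_i$. Put $\rho_i=\rho_i(X_i)$.

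We study every traversal with the following property:

> If $\rho_i\ge1$, then, given the past, $X_{i+1}$ is a uniformly random neighbor of $X_i$ in $G_i$.

If $\rho_i=0$, any rule may select the next unvisited node. Backtracking gives *randomized DFS*. Drawing a new seed gives the *self-avoiding walk*, which is respondent-driven sampling with one coupon.

## IV. Graph model

Let $k_v$ be the degree of $v$, let $\mathrm{vol}(S)=\sum_{v\in S}k_v$, and let $e(S,S')$ count the edges between disjoint sets.

We consider any deterministic sequence of graphs with a parameter $d\to\infty$. A set is *negligible* if its volume is $o(nd)$. For constants $K\ge1$ and $h\in(0,1]$, put $V_0=\{v:k_v\le Kd\}$ and assume:

- **(A1)** Every node has degree at least $d$.
- **(A2)** Outside a negligible set, every node $v$ has at least $hk_v$ neighbors in $V_0$.
- **(A3)** Uniformly over $S\subseteq V_0$, we have $e(S,V_0\setminus S)\ge hd\min(|S|,|V_0\setminus S|)-o(nd)$.

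For example, all graphs with degrees in $[d,Kd]$ and conductance at least $h$ qualify. They may contain cliques, degree correlations and pronounced communities. In general, the degrees outside $V_0$ may be arbitrarily large.

Counting edge ends in $V_0$ gives
$$nd\le2|E|\le(K/h+o(1))nd,\qquad |V_0|\ge(h/K-o(1))n.$$

| Symbol | Meaning |
|---|---|
| $\kappa_v=k_v/d$ | relative degree |
| $\pi_v=k_v/\mathrm{vol}(V)\le1/d$ | stationary distribution of the random walk |
| $PF(v)=k_v^{-1}\sum_{w\sim v}F(w)$ | neighborhood average |
| $(\cdot,\cdot)$, $\lVert\cdot\rVert_1$, $\lVert\cdot\rVert_2$ | inner product and norms under $\pi$; $P$ is self-adjoint |
| $\omega_i=P1_{U_i}$ | fraction of neighbors in $U_i$ |
| $Z_i=\sum_v\rho_i(v)$ | volume of $G_i$ |
| $\mu_i\phi=Z_i^{-1}\sum_v\rho_i(v)\phi(v)$ | stationary mean in $G_i$ (zero if $Z_i=0$) |

For random quantities, $o(\cdot)$ is meant in probability. "W.h.p." means with probability tending to one.

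## V. Analyzing the Bias

### A. The differential equation

Eq. (1) has a unique solution, which decreases and stays in $(0,1]^V$. It is stable regardless of the degrees.

**Lemma 1.** *Let $\bar u(t)\in[0,1]^V$ be continuous and piecewise smooth, with $\bar u(0)=1$ and $\bar u_v'=-\bar u_v\big(\sum_{w\sim v}\bar u_w+k_vb_v(t)\big)$. Then*
$$\sum_v|\bar u_v(t)-u_v(t)|\le2|E|\int_0^t\|b\|_1 .$$

*Proof.* With $\Delta=\bar u-u$ and $a=(\bar u+u)/2$,
$$\Delta_v'=-\sum_{w\sim v}(\Delta_va_w+a_v\Delta_w)-k_v\bar u_vb_v .$$
So, almost everywhere, $|\Delta_v|'\le\sum_{w\sim v}(a_v|\Delta_w|-|\Delta_v|a_w)+k_v|b_v|$. The first terms cancel when we sum over $v$. ∎

### B. Exploration of a fixed graph (Main Result)

**Theorem 1.** *Assume (A1)–(A3) and fix $\varepsilon>0$. Let $t$ satisfy*
$$\sum_{vw\in E}u_v(t)u_w(t)\ge\varepsilon|E|, \tag{2}$$
*and put $m=\lfloor f(t)n\rfloor$. For every traversal of Section III, every seed, and every deterministic $x:V\to[-1,1]$,*
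$$\sum_{v\in S_m}x(v)=\sum_{v\in V}x(v)\,(1-u_v(t))+o(n). \tag{3}$$
*In particular, $\sum_v\big|\mathbb P(v\in S_m)-(1-u_v(t))\big|=o(n)$.*

The proof uses a random *reserve* of nodes that are hard to visit. While the reserve is nearly intact, the traversal behaves like a stationary walk on $G_i$. Such a walk, in turn, damages the reserve too slowly to destroy it.

Fix $s=1+1/\varepsilon$. The constants $c,C,C_0,C_1,\dots$ depend only on $K$, $h$ and $s$. In particular, they do not depend on the parameter $\delta$ below.

#### 1) One clock per node

Give the nodes independent exponential clocks $\tau_v$ with rates $\kappa_v$.

For fixed $q$ and $L$, call deterministic functions on $[-L,L]^q$ *admissible* if they are bounded by $L$ and are $L$-Lipschitz. In the suprema below, $F=(F_1,\dots,F_q)$ ranges over all functions $V\to[-L,L]^q$.

**Lemma 2.** *If $\Psi_v(\tau,\cdot)$ is admissible for all $v$ and $\tau$, then*
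$$\sup_F\Big|\sum_v\pi_v\big[\Psi_v(\tau_v,PF(v))-\mathbb E\,\Psi_v(\tau_v,PF(v))\big]\Big|=o(1).$$

*Proof.* At $F=0$ the sum has variance at most $L^2\sum\pi_v^2\le L^2/d$. So we may subtract $\Psi_v(\tau,0)$. Both one-sided suprema are then nonnegative, and it suffices to bound their means.

Maurer's inequality [12] states that, for $L$-Lipschitz functions $h_v$ on $\mathbb R^q$, a bounded set $\mathcal Z\subset(\mathbb R^q)^V$, and independent uniform signs $\sigma$,
$$\mathbb E\sup_{z\in\mathcal Z}\sum_v\sigma_vh_v(z_v)\le\sqrt2L\;\mathbb E\sup_{z\in\mathcal Z}\sum_{v,j}\sigma_{vj}z_{vj}.$$
Extend $\Psi_v$ by projection onto the cube. Symmetrize, and apply the inequality with $z_v=\pi_vPF(v)$ and $h_v(z)=\pi_v\Psi_v(\tau_v,z/\pi_v)$. Each mean is at most
$$2\sqrt2\,Lq\;\mathbb E\sup_{F_1}(P\sigma,F_1)=2\sqrt2\,L^2q\;\mathbb E\|P\sigma\|_1\le 2\sqrt2\,L^2q/\sqrt d.\qquad∎$$

#### 2) The reserve

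Let $R=\{v\in V_0:\kappa_v\tau_v>K(s+2)\}$. Each node of $V_0$ belongs to $R$ independently, with probability $p=e^{-K(s+2)}$. On $R$ we have $\tau_v>s+2$.

**Lemma 3.** *There is $c\in(0,1)$ such that, w.h.p., $|R|\ge cn$, the set $\{P1_R<c\}$ is negligible, and uniformly over $S\subseteq R$,*
$$e(S,R\setminus S)\ge cd\min(|S|,|R\setminus S|)-o(nd). \tag{4}$$

*Proof.* The first claim is the law of large numbers. By (A2) and Chebyshev's inequality, $P1_R\ge ph/2$ outside a negligible set.

Given $S$, put $e=e(S,R\setminus S)$ and $g=P1_S/\max(P1_R,ph/2)$. Then $0\le g\le1$ and
$$\sum_{v\in R}k_v|g(v)-1_S(v)|\le4e/(ph)+o(nd). \tag{5}$$
Define
$$Q(a,b)=\sum_v\sum_{w\sim v}a(v)g(v)\,b(w)(1-g(w)).$$
By (5), $Q(1_R,1_R)\le Ce+o(nd)$.

Apply Lemma 2 with $F=(1_S,1_R,1_R(1-g))$. It replaces the first argument of $Q$ by $p1_{V_0}$, at a cost of $o(nd)$ uniformly in $S$. With $F=(1_S,1_R,p1_{V_0}g)$, it does the same for the second argument.

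Since $|a-b|\le a(1-b)+b(1-a)$ on $[0,1]$, the sum of $|g(v)-g(w)|$ over edges inside $V_0$ is at most $Ce+o(nd)$. Let $\lambda$ be a median of $g$ on $V_0$. Integrating (A3) over the level sets of $g$ gives
$$d\sum_{v\in V_0}|g(v)-\lambda|\le Ce+o(nd).$$
By (5), a bound of the same form holds for $d\sum_{v\in R}|1_S(v)-\lambda|$. This is at least $d\min(|S|,|R\setminus S|)$. ∎

Put $\beta=c/(2K)$. The next lemma describes what remains after some reserve nodes have been visited.

**Lemma 4.** *There are $C_0,\delta_0>0$ such that the following holds w.h.p. for each fixed $\delta\in(0,\delta_0)$. Every $D\subseteq R$ with $|D|\le\delta n$ has a core $H\subseteq R\setminus D$, with set of attached nodes $A=\{v\in V:P1_H(v)\ge\beta\}$, such that:*

1. *$|H|\ge cn/2$, and $e(S,H\setminus S)\ge\frac c2d\,|S|$ for all $S\subseteq H$ with $|S|\le|H|/2$;*
2. *$\mathrm{vol}(V\setminus A)\le C_0\delta nd$;*
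3. *$|D|\le C_0|D\cap A|+o(n)$.*

*Proof.* Take a largest $N\subseteq R\setminus D$ such that $|N|+|D|\le|R|/2$ and $e(N,R\setminus(D\cup N))\le\frac c2d|N|$. The empty set qualifies. Put $W=D\cup N$ and $H=R\setminus W$.

A node of $D\setminus A$ has fewer than $\beta Kd=cd/2$ neighbors in $H$. So (4) gives
$$cd|W|-o(nd)\le e(W,H)\le\tfrac c2d|W|+Kd\,|D\cap A|.$$
This proves claim 3 and shows that $|W|\le C\delta n$.

A node outside $A$ has $P1_R<c$ or $P1_W>c/2$. The latter nodes have volume at most $2\,\mathrm{vol}(W)/c$. This proves claim 2.

For small $\delta_0$ we have $|W|\le|R|/4$, so $|H|\ge cn/2$. If $|S|+|W|\le|R|/2$, the expansion in claim 1 follows from the maximality of $N$. Otherwise $|S|\ge|R|/4$. Then (4) gives $e(S,H\setminus S)\ge cd|S|-Kd|W|-o(nd)$, which suffices for small $\delta_0$. ∎

Let $D_T=R\cap\{X_0,\dots,X_T\}$. If $|D_T|\le\delta n$, its core is unvisited at time $T$. Claim 1 for singletons and the definition of $A$ give
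$$Z_i\ge c^2nd/4\quad\text{and}\quad\omega_i\ge\beta\ \text{ on }A,\qquad\text{for all }i\le T. \tag{6}$$

#### 3) Running the traversal on the clocks

Call step $i$, from $X_i$ to $X_{i+1}$, *regular* if $\omega_i(X_i)\ge\beta$. In a regular step, every neighbor of $X_i$ accumulates pressure at unit rate. The step ends when an unvisited neighbor $v$ has total pressure $\kappa_v\tau_v$, and then $X_{i+1}=v$. Other steps use independent randomness and apply no pressure.

Exponential variables have no memory, so this traversal has the correct law. A regular step lasts $\xi_i/\rho_i$, where the $\xi_i$ are independent unit exponentials, independent of the trajectory.

The pressure on $v$ from the steps before $i$ is $\kappa_v\tilde y_i(v)$, where
$$\tilde y_i(v)=\frac d{k_v}\sum_{j<i\text{ regular},\ X_j\sim v}\frac{\xi_j}{\rho_j}.$$
Thus $\tau_v>\tilde y_i(v)$ for $v\in U_{i+1}$. If step $i-1$ is regular, then $\tau_{X_i}=\tilde y_i(X_i)$.

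Let $y_i$ be the same sum with every $\xi_j$ replaced by $1$. Then $y_i$ increases with $i$, and $y_i=Pa_i$ for a function $0\le a_i\le1/\beta$. Doob's inequality gives $\mathbb E\max_i(\tilde y_i(v)-y_i(v))^2\le4/(\beta^2d)$. Hence
$$\max_i|\tilde y_i-y_i|\le d^{-1/4}\quad\text{outside a negligible set.} \tag{7}$$

#### 4) Equilibrium without mixing

This is the central step. Its error is linear in the damage $\delta$ and proportional to the elapsed time. Lemma 6 needs both properties.

**Lemma 5.** *Let $\phi_i:V\to[0,1]$ be determined by $X_0,\dots,X_{i-1}$. Suppose $\sum_i|\phi_{i+1}(v)-\phi_i(v)|\le B$ for all $v$, where $B$ is fixed. Fix a sufficiently small $\delta>0$. W.h.p., simultaneously for all $T_0\le T$ with $|D_T|\le\delta n$,*
$$\sum_{T_0\le i<T}\phi_i(X_i)\,1\{X_i\in A\text{ or }X_{i+1}\in A\}\le\sum_{T_0\le i<T}(\mu_i\phi_i+C_1\delta)+o(n),$$
*where $A$ is the attached set of $D_T$.*

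*Proof.* **Epochs.** Put $\zeta_i=k_{X_i}+\sum_vk_v|\phi_{i+1}(v)-\phi_i(v)|$. Cut time into consecutive epochs $[a,b]$. An epoch ends at the first $b$ with $\zeta_a+\dots+\zeta_b>\delta nd$, or when the traversal ends. Since $\sum\zeta_i\le2(B+1)|E|$, the number of epochs is bounded.

Within an epoch, let $\bar\phi=\mu_a\phi_a$. For $a\le i\le b$,
$$\Big|\sum_v\rho_i(v)(\phi_i(v)-\bar\phi)\Big|\le2\sum_{a\le j<i}\zeta_j\le2\delta nd. \tag{8}$$
Set $\theta=8(7+2C_0)\delta/c^2$, and take $\delta$ so small that $\theta\le1$. Put $\psi_i=\phi_i-\bar\phi-\theta$, so that $|\psi_i|\le2$.

**An increasing potential.** With $\ell=d^{1/4}$, define
$$\mathcal E_i(g)=\sum_{vw\in E(G_i)}(g(v)-g(w))^2,\qquad J_i(g)=\frac\ell2\,\mathcal E_i(g)-\sum_v\rho_i(v)\psi_i(v)g(v).$$
Start each epoch from the zero function. At time $i$, first raise the previous function to $1$ at all nodes with $\rho_i(v)\le\sqrt d$, and call the result $g_i^-$. Then let $g_i$ minimize $J_i$ subject to $g_i^-\le g\le1$, breaking ties by a fixed rule.

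The function $g_i$ is determined by $X_0,\dots,X_{i-1}$, and it increases within each epoch. Write $\gamma_i=g_i(X_i)$.

**The potential is low at attached nodes.** This part is deterministic, given Lemma 4. Fix an epoch with $a\le T$ and put $b'=\min(b,T)$. We follow the value of $J$, which starts at zero.

- Each node is raised to $1$ at most once, at a cost of at most $(\ell/2+2)\sqrt d$. These costs total $o(nd)$.
- Minimizing does not increase $J$.
- Passing from $J_i$ to $J_{i+1}$ adds at most $4\zeta_i-\frac\ell2\Gamma_i$, where $\Gamma_i=\sum_{w\in U_i,\,w\sim X_i}(\gamma_i-g_i(w))^2$.

With $g=g_{b'}$, we obtain
$$J_{b'}(g)+\frac\ell2\sum_{a\le i<b'}\Gamma_i\le4\delta nd+o(nd). \tag{9}$$
The linear part of $J$ is $O(nd)$. Therefore
$$\mathcal E_{b'}(g)+\sum_{a\le i<b'}\Gamma_i=O(nd/\ell)=o(nd). \tag{10}$$
Each edge occurs at most once in (10). By Cauchy–Schwarz, the corresponding absolute differences also sum to $o(nd)$.

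Let $\lambda$ be a median of $g$ on the core $H$ of $D_T$. Integrating Lemma 4(1) over level sets gives $\sum_{w\in H}|g(w)-\lambda|=o(n)$. For $v\in A\cap U_{b'}$,
$$\beta k_v|g(v)-\lambda|\le\sum_{w\in H,\,w\sim v}\big(|g(v)-g(w)|+|g(w)-\lambda|\big).$$
Degrees in $H$ are at most $Kd$, so the right sides sum to $o(nd)$. By Lemma 4(2),
$$\sum_v\rho_{b'}(v)|g(v)-\lambda|\le C_0\delta nd+o(nd).$$
Replace $g$ by $\lambda$ in the linear part of $J_{b'}$, and use (6) and (8). This gives
$$J_{b'}(g)\ge\lambda\theta c^2nd/4-(2+2C_0)\delta nd-o(nd).$$
By (9) and the choice of $\theta$, it follows that $\lambda\le1/2$.

Now let $a\le i<b'$ and $X_i\in A$. Since $g_i\le g$,
$$\beta k_{X_i}(\gamma_i-\lambda)_+\le\sum_{w\in H,\,w\sim X_i}\big(|\gamma_i-g_i(w)|+|g(w)-\lambda|\big).$$
Again the right sides sum to $o(nd)$. Adding over the epochs,
$$\#\{i\le T:X_i\in A,\ \gamma_i>3/4\}=o(n). \tag{11}$$

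**The potential along the trajectory.** Let $I=\{i:\gamma_i<1\}$. For $i\in I$ we have $\rho_i>\sqrt d$. Increasing $g_i$ at $X_i$ is then feasible, so it cannot decrease $J_i$. This says that
$$\psi_i(X_i)\le\ell\,\mathbb E_i[\gamma_i-g_i(X_{i+1})],$$
where $\mathbb E_i$ conditions on $X_0,\dots,X_i$. If $i\in I$ does not end an epoch, it follows that
$$\psi_i(X_i)\le\ell\,\mathbb E_i[\gamma_i-\gamma_{i+1}]+\frac\ell{\sqrt d}\sum_w\big(g_{i+1}(w)-g_i(w)\big).$$
By monotonicity, the last terms total at most $\ell n/\sqrt d=o(n)$ per epoch.

These indices $i$ are recognizable from $X_0,\dots,X_i$. So the differences $\gamma_{i+1}-\mathbb E_i\gamma_{i+1}$ over them sum to a martingale. By Doob's inequality, it stays below $n^{2/3}$ in absolute value w.h.p. Also $\ell n^{2/3}=o(n)$, because $d<n$.

Telescope $\gamma_i-\gamma_{i+1}$ over $T_0\le i<T$. Each end of an epoch costs $O(\ell)$. With both sums restricted to this interval, we get
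$$\sum_{i\in I}\psi_i(X_i)+\ell\sum_{i\notin I}(1-\gamma_{i+1})\le o(n). \tag{12}$$

Since $\psi_i\ge-2$, only $O(n/\ell)$ of the indices $i\notin I$ have $\gamma_{i+1}\le3/4$. With (11), this shows that all but $o(n)$ of the indices counted in the lemma lie in $I$. By (12),
$$\sum_{i\in I}\phi_i(X_i)\le\sum_{T_0\le i<T}(\bar\phi+\theta)+o(n).$$
Finally, (6) and (8) give $\bar\phi\le\mu_i\phi_i+8\delta/c^2$. ∎

#### 5) The reserve survives

Define
$$s_i=\sum_{j<i}\frac d{Z_j},\qquad\bar y_i=\sum_{j<i}\frac d{Z_j}\,\omega_j,\qquad T^*=\max\{i<n:s_i\le s\},$$
with $d/0=\infty$. For $i\le T^*$ we have $0\le\bar y_i\le s$.

**Lemma 6.** *We have $|D_{T^*}|=o(n)$ and $\max_{i\le T^*}\|y_i-\bar y_i\|_2=o(1)$.*

*Proof.* Fix a small $\delta$. The following estimates hold w.h.p., simultaneously for all $T\le T^*$ with $|D_T|\le\delta n$.

**The pressure is predictable.** Put $e_i=y_i-\bar y_i$. Let
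$$\phi_i=\frac{Pe_i}{\omega_i}\,1\{\omega_i\ge\beta\}$$
for $i\le T^*$, and let $\phi_i=0$ afterwards. The sequences $y_i$, $\bar y_i$ and $\omega_i$ are bounded and monotone. So $\phi_i(v)$ is bounded and has bounded variation in $i$.

Apply Lemma 5 after an affine rescaling to $[0,1]$. At most $C_0\delta n$ nodes lie outside $A$, and each is visited at most once. Hence
$$\sum_{i<T}(\phi_i(X_i)-\mu_i\phi_i)\le C\delta n. \tag{13}$$
From the definitions,
$$\sum_vk_ve_i(v)(y_{i+1}-y_i)(v)=d\,\phi_i(X_i),$$
$$\sum_vk_ve_i(v)(\bar y_{i+1}-\bar y_i)(v)=\frac d{Z_i}\sum_{w\in U_i}k_wPe_i(w)=d\,\mu_i\phi_i+O(\delta d).$$
The last error comes from nodes with $\omega_i<\beta$, which lie outside $A$. Moreover,
$$\sum_vk_v(e_{i+1}-e_i)(v)^2\le2/\beta^2+4|E|(d/Z_i)^2\le C.$$
Expand the square in $\sum_vk_ve_T(v)^2$ step by step and use (13). The result is
$$\|y_T-\bar y_T\|_2^2\le C\delta. \tag{14}$$

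**The damage grows slowly.** Now take
$$\phi_i=1\{y_i>s+1\ \text{ or }\ \omega_i<\beta\},$$
which increases with $i$. By (14), (6) and Lemma 4(2), we have $\mu_i\phi_i\le C\delta$ for $i\le T$.

Suppose $X_j\in R\cap A$ with $T_0<j<T$. If step $j-1$ is not regular, then $\phi_{j-1}(X_{j-1})=1$. If it is regular, then $\tilde y_j(X_j)=\tau_{X_j}>s+2$. By (7), we then have $\phi_j(X_j)=1$, apart from $o(n)$ nodes. Lemma 5 counts both cases, so
$$|D_T\cap A|\le|D_{T_0}|+C\delta(T-T_0)+o(n).$$
By Lemma 4(3),
$$|D_T|\le C_0|D_{T_0}|+C_2\delta(T-T_0)+o(n). \tag{15}$$

Suppose that $|D_{T_0}|=o(n)$, as is true for $T_0=0$. Consider the next $\lfloor n/(4C_2)\rfloor$ steps, stopping at $T^*$. During these steps, (15) shows that $|D_T|\le\delta n$ implies $|D_T|\le\delta n/2$. Since $|D_T|$ grows by at most one per step, it stays at most $\delta n/2$.

The constant $C_2$ does not depend on $\delta$, and $\delta$ is arbitrary. So the damage is still $o(n)$ after these steps. A bounded number of repetitions reaches $T^*$. Now (14) applies to all $T\le T^*$, for every fixed small $\delta$. ∎

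Lemmas 4 and 6 have three consequences:

- The set $\{\omega_{T^*}<\beta\}$ is negligible.
- Only $o(n)$ steps before $T^*$ fail to be regular.
- W.h.p., $s_{i+1}-s_i\le4/(c^2n)$ for all $i\le T^*$, and so $s_{T^*}=s-O(1/n)$.

#### 6) Inclusion probabilities

**Lemma 7.** *Fix $s_->0$ and admissible functions $\Psi_v$. Uniformly over $F$, and over $i\le T^*$ with $s_i\ge s_-$,*
$$\sum_v\pi_v\big(1_{U_i}(v)-e^{-\kappa_vy_i(v)}\big)\Psi_v(PF(v))=o(1).$$

*Proof.* Put $y_-=\beta s_-/2$. Outside a negligible set we have $\bar y_i\ge2y_-$, and hence, by Lemma 6 and (7), $y_i\ge y_-$ and $\tilde y_i\ge y_-$.

We claim that $1_{U_i}(v)=1\{\tau_v>\tilde y_i(v)\}$ outside a negligible set. Apart from $X_0$ and $X_i$, a node can violate this identity only if it was selected in a non-regular step and has $\tau_v>\tilde y_i(v)$. There are $o(n)$ such nodes. For fixed $M$, those with $\kappa_v\le M$ form a negligible set. The nodes with $\kappa_v>M$ and $\tau_v>y_-$ have expected $\pi$-mass at most $e^{-My_-}$. Letting $M\to\infty$ proves the claim.

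Fix $0<\alpha<y_-/4$. Let $\chi$ equal $0$ below $-\alpha$, equal $1$ above $\alpha$, and be linear in between. Let $\chi_0$ be a Lipschitz function with $1_{[-\alpha,\alpha]}\le\chi_0\le1_{[-2\alpha,2\alpha]}$. Write $y=\max(y_i(v),y_-)$. By (7), outside a negligible set,
$$|1_{U_i}(v)-\chi(\tau_v-y)|\le\chi_0(\tau_v-y).$$

Since $y_i=Pa_i$, Lemma 2 applies to $\chi\Psi_v$ and to $\chi_0$, with $a_i$ as one more coordinate of $F$. The density of $\tau_v$ at $z$ is at most $1/z$. So, for deterministic $y\ge y_-$,
$$\mathbb E\chi(\tau_v-y)=e^{-\kappa_vy}+O(\alpha/y_-),\qquad\mathbb E\chi_0(\tau_v-y)=O(\alpha/y_-).$$
Let $\alpha\to0$. ∎

*Proof of Theorem 1.* By (2) and monotonicity, $nf'\ge2\varepsilon|E|\ge\varepsilon nd$ on $[0,t]$. So $td\le1/\varepsilon=s-1$.

Let $\omega(t')=\omega_i$ for $s_i\le t'd<s_{i+1}$, and put
$$\bar u_v(t')=\exp\Big(-k_v\int_0^{t'}\omega(\cdot)(v)\Big).$$
Then $\bar u(s_i/d)=e^{-\kappa\bar y_i}$, and Lemma 1 applies with $b=\omega-P\bar u$.

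Fix $s_->0$. Lemma 7 and self-adjointness give $\|P(1_{U_i}-e^{-\kappa y_i})\|_1=o(1)$ whenever $s_-\le s_i\le s$. The map $y\mapsto e^{-\kappa y}$ is $1/y_-$-Lipschitz on $[y_-,\infty)$. So Lemma 6 lets us replace $y_i$ by $\bar y_i$.

Thus $\|b\|_1=o(1)$ uniformly for $2s_-\le t'd\le s_{T^*}$, while $\|b\|_1\le1$ always. Letting $s_-\to0$ in Lemma 1, we obtain
$$\max_{t'\le t}\sum_v|\bar u_v(t')-u_v(t')|=o(n).$$

Let $i$ be the last index with $s_i\le td$. If $td\ge2s_-$, apply Lemma 7 to the bounded constants $\Psi_v=x(v)/(n\pi_v)$. It gives
$$\sum_{v\in U_i}x(v)=\sum_vx(v)u_v(t)+o(n).$$
Taking $x\equiv1$ shows that $i=m+o(n)$, and (3) follows. If $td<2s_-$, both sums in (3) are $O(s_-n)$. Since $s_-$ is arbitrary, (3) holds in all cases.

For the last assertion, let $x(v)$ be the sign of $\mathbb P(v\in S_m)-(1-u_v(t))$ and take expectations. ∎

### C. The effect of topology

#### 1) Clustering and communities

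Let $\nu_v$ be the degree distribution of the neighbors of $v$, and let $\nu(k)=kp_k/\langle k\rangle$. Let $\Delta_v$ be the largest difference between their cumulative distribution functions.

Solve $z'=-z\sum_k\nu(k)z^k$ with $z(0)=1$. The function $k\mapsto z^k$ is monotone with values in $[0,1]$. So $\bar u_v=z^{k_v}$ satisfies Lemma 1 with $|b_v|\le\Delta_v$, and
$$\sum_v|u_v(t)-z(t)^{k_v}|\le t\sum_vk_v\Delta_v.$$
Hence, if $\sum_v\pi_v\Delta_v\to0$, Theorem 1 reduces to the formula $1-z^k$ of [1]. Under (A1)–(A3), clustering and communities cannot change that formula without changing the neighbor degree distributions.

#### 2) Assortativity

Suppose all degrees lie in $[d,Kd]$. Let $\sigma^2$ be the variance of the degree under $\pi$. The assortativity $r$ of [17] satisfies $r\sigma^2=\mathrm{Cov}_\pi(k,Pk)$. Differentiating (1) gives
$$1-u_v(t)=k_vt\Big(1-\frac t2\big(k_v+Pk(v)\big)+O(t^2d^2)\Big).$$
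In particular, $f=\langle k\rangle t+O(t^2d^2)$. By Theorem 1, the average degree of a sample with small fixed coverage $f$ is
$$\langle k^*\rangle=\frac{\langle k^2\rangle}{\langle k\rangle}-(1+r)\,\frac{\sigma^2}{2\langle k\rangle}\,f+O(df^2)+o(d).$$
The formula of [1] has the same expansion with $r=0$. So DFS starts with the bias of a random walk, and positive assortativity makes this bias decay faster.

#### 3) Regular graphs

On a $d$-regular graph, $u_v(t)=1/(1+td)$, and (2) reads $(1-f)^2\ge\varepsilon$. Under (A3), with $d\to\infty$, the raw DFS sample therefore estimates bounded node averages consistently at every fixed $f\in(0,1)$.

DFS backtracks only from nodes with no unvisited neighbor. Up to time $T^*$ these nodes form a negligible set. Letting $\varepsilon\to0$, we see that its stack at some time holds a path with $(1-o(1))n$ nodes.

### D. Comments on the assumptions

Some expansion is necessary. Join two cliques of size $n/2$ by one edge. At $f=1/4$, DFS has crossed this edge with probability $O(1/n)$, whereas (1) treats the two cliques equally.

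Some restriction on coverage is also necessary. On the complete bipartite graph $K_{d,2d}$, Eq. (1) never passes $f=2/3$.

Finally, DFS cannot be replaced by BFS. The graph $K_{d,d}$ satisfies (A1)–(A3). For $f<1/2$, BFS samples only the seed and nodes of the opposite side. So the equivalence of traversals found in [1] fails on fixed graphs.

## VI. Correcting for the bias

The crawler cannot solve (1), because it does not know $G$. However, the neighbor lists of the sampled nodes reveal every $\rho_j$. For a trimming constant $\eta>0$, define
$$\Lambda_v=\sum_{j<m,\ X_j\sim v}\frac1{\max(\rho_j,\eta k_{X_j})},\qquad W_v=\frac{1_{S_m}(v)}{\max(1-e^{-\Lambda_v},\eta)}.$$
These weights use neither $n$ nor $f$.

For a partition of $V$ into $q$ classes, possibly empty, let $M_{ab}$ be the fraction of ordered adjacent pairs that go from class $a$ to class $b$. Let $\mathcal M_q$ be the set of all such matrices. Define $\widehat{\mathcal M}_q$ in the same way from partitions of $S_m$, giving the pair $(v,w)$ weight $W_vW_w$.

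**Theorem 2.** *In the setting of Theorem 1, suppose also that $f(t)\ge\varepsilon$. There is $\eta_0(K,h,\varepsilon)>0$ such that the following hold for every fixed $\eta\in(0,\eta_0]$.*

*(a) For every deterministic $x:V\to[-1,1]$,*
$$\sum_{v\in S_m}W_vx(v)=\sum_{v\in V}x(v)+o(n).$$

*(b) For every fixed $q$, the Hausdorff distance between $\widehat{\mathcal M}_q$ and $\mathcal M_q$ is $o(1)$.*

By (a), $\sum W_v$ estimates $n$ with vanishing relative error, and $\sum W_vx(v)/\sum W_v$ estimates the mean of $x$. By (b), the weighted sample neither creates nor hides a partition into $q$ communities. For example, it gives the best $q$-class modularity, $\max_M\sum_a\big(M_{aa}-(\sum_bM_{ab})^2\big)$, up to $o(1)$.

### A. Node properties

*Proof of (a).* Let $i=m+o(n)$ be the index in the proof of Theorem 1. Since $s_i\le s-1$, w.h.p. at least $c^2n/4-1$ steps separate $i$ from $T^*$. So $m\le T^*$.

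Also $s_m\ge md/(2|E|)\ge s_-$, where $s_-=\varepsilon h/(2K)$. Put $y_-=\beta s_-/2$ and $\eta_0=\min(\beta,1-e^{-y_-})$.

Regular steps contribute exactly $\kappa_vy_m(v)$ to $\Lambda_v$. The other steps contribute $\kappa_vPa'(v)$, where $0\le a'\le1/\eta$ is supported on a negligible set. Therefore $\|\Lambda/\kappa-y_m\|_1=o(1)$.

Let $\Phi_v(y)=1/(1-e^{-\kappa_v\max(y,y_-)})$. These functions are bounded and Lipschitz, uniformly in $\kappa_v\ge1$. Since $y_m\ge y_-$ outside a negligible set,
$$\|W-1_{S_m}\Phi(y_m)\|_1=o(1),\qquad\|(1-e^{-\kappa y_m})\Phi(y_m)-1\|_1=o(1).$$
Apply Lemma 7 to $\Phi_v\Psi_v$, with $a_m$ as one more coordinate of $F$. For all admissible $\Psi_v$, we get
$$\sup_F\Big|\sum_v\pi_v(W_v-1)\Psi_v(PF(v))\Big|=o(1). \tag{16}$$
The choice $\Psi_v=x(v)/(n\pi_v)$ proves (a). ∎

### B. Community structure

*Proof of (b).* Let $(\alpha,\alpha')$ be either $(1,W)$ or $(W,1)$. Take any partition of the support of $\alpha$. Let $g_a$ equal $\alpha$ on class $a$ and zero elsewhere.

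Among nonnegative functions $g_a'$ with $\sum_ag_a'=\alpha'$, minimize $\sum_a\|P(g_a-g_a')\|_2^2$. Put $z_a=P^2(g_a-g_a')$. By first-order optimality, $g_a'(v)>0$ only if $z_a(v)=\max_bz_b(v)$. Hence
$$\sum_a\|P(g_a-g_a')\|_2^2=\sum_a(g_a-g_a',z_a)\le\big(\alpha-\alpha',\max_az_a\big).$$
Each $z_a$ is $P$ applied to a function bounded by $1/\eta$. So the right side is $o(1)$ by (16), uniformly over partitions.

Assign each node $v$ in the support of $\alpha'$ independently to class $a$, with probability $g_a'(v)/\alpha'(v)$. Let $g_a''$ equal $\alpha'$ on the resulting class $a$ and zero elsewhere. Then $\mathbb E\|P(g_a''-g_a')\|_2^2\le1/(\eta^2d)$.

So some assignment has $\|P(g_a-g_a'')\|_2=o(1)$ for all $a$. By self-adjointness,
$$(g_a,Pg_b)=(g_a'',Pg_b'')+o(1).$$
Summing over $a$ and $b$ gives $(W,PW)=1+o(1)$, so the normalizations agree too. Thus every matrix in either set is within $o(1)$ of a matrix in the other. ∎

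## VII. Conclusion and Future Directions

Under (A1)–(A3), and while a constant fraction of the edges has no sampled endpoint, Eq. (1) determines the bias of randomized DFS on a fixed graph. At constant coverage, the crawl itself contains enough information to remove this bias. To use the correction, a crawler should choose neighbors uniformly at random and record the order of its visits.

Three questions remain open here. The proof gives no useful error bound for moderate $d$. It does not cover graphs in which a constant fraction of the nodes has bounded degree. Finally, we do not know whether (A3) can be weakened to the mere absence of sparse cuts between sets of linear size.
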